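\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dto}{\overset{d}{\to}}

\title{\Large A short proof of iteration invariance in locally misspecified\\ dynamic discrete choice problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BU} show that, in a locally misspecified single-agent dynamic discrete choice model, the $K$-stage policy iteration estimator has the same first-order expansion for every fixed $K$. This paper gives a short and self-contained proof. In place of an induction that derives the expansion at every stage, we examine a single random stage: the first at which the expansion fails. In place of the derivatives of the policy function mapping, we use one inequality, obtained by revealed preference. The argument also gives a stronger conclusion. The expansion is uniform in $K$, so the number of iterations may diverge or depend on the data.

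\begin{description}
\item[Keywords:] Dynamic discrete choice, policy iteration, local misspecification, zero Jacobian property.
\item[JEL Classification Codes:] C13, C25, C61
\end{description}
\end{abstract}

\section{Introduction}

This paper revisits the asymptotic theory of the $K$-stage policy iteration estimators introduced by \citet{AM}. These estimators alternate $K$ times between maximizing a sample criterion and updating the conditional choice probabilities (CCPs). \citet{BU}, henceforth BU, study them when the specification error is of order $n^{-\delta}$ for an arbitrary $\delta>0$. Their main result (BU, Theorem 3.1) is a linear expansion of the estimator, at rate $n^{\min\{1/2,\delta\}}$, in which $K$ does not appear. They deduce the limit distributions of the pseudo-likelihood ($K$-ML) and minimum distance ($K$-MD) estimators.

The proof in BU is an induction on $K$ that carries both a rate for the CCPs and an expansion for the parameter. Each step verifies the hypotheses of two general theorems on extremum estimators, whose proofs are omitted, and then makes a mean value expansion of the policy function mapping. That expansion uses the zero Jacobian property, which is imported from \citet{AM}.

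Two observations remove this machinery. First, it is enough to study the first stage at which the expansion is violated. At all earlier stages it holds \emph{by definition}, so they need no limit theory. The stage in question therefore receives accurate CCPs, and one first order condition shows that a violation there has vanishing probability. Second, all we need from the policy function mapping is that it sends a small ball into itself. This follows from two uses of the fact that an agent can always copy another agent's decision rule. Neither the mapping nor the \citet{HM} inversion inside it is differentiated.

The whole proof of the main result consists of the proofs of Theorem \ref{thm:main} and Lemma \ref{lem:Psi} below. It quotes no result on extremum estimators or on policy iteration. Since $K$ is never fixed, the conclusion is uniform in $K$ and covers the case $K\to\infty$ that BU exclude (BU, Remark 4.1). We also obtain the $K$-ML and $K$-MD results from one common calculation.

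This paper relates to several analyses of sequential estimators. \citet{AM} establish the invariance to $K$ for the $K$-ML estimator under correct specification. \citet{BB} treat dynamic games, for fixed $K$ and again by induction. \citet{KS08,KS12}, \citet{DB}, and \citet{F} use derivatives of the iteration to study its local convergence. Trapping the iterates in a neighborhood is a familiar idea from that literature, although we need neither a sample fixed point nor a sample contraction. The other ingredients also have antecedents. The convex surplus function is used in this setting by \citet{CGS}. Our two-sided bound is in the spirit of the analysis of policy iteration as Newton's method by \citet{PB}, and our continuity argument for the inversion is a substitution argument of the type in \citet{BGH}. The treatment of a single stage follows textbook lines \citep{NM,vdV}. Reading pseudo-likelihood as weighted minimum distance goes back, in these models, to \citet{PSD}.

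Section \ref{sec:setup} presents the model and the key inequality. Section \ref{sec:general} states the general result, Section \ref{sec:app} specializes it, and Section \ref{sec:concl} concludes. All proofs are in the appendix.

Throughout, $\norm{\cdot}$ is the Euclidean norm, $\norm{\cdot}_\infty$ is the maximum norm, and a dot denotes the inner product. The symbols $o_p$, $O_p$, and $\dto$ refer to the drifting sequence of distributions of the data, and ``w.p.a.1'' means with probability tending to one along it. Assumptions are numbered as in BU.

\section{Setup}\label{sec:setup}

\subsection{The econometric model}

An agent with discount factor $\beta\in(0,1)$ chooses actions from a finite set $A=\{1,\dots,|A|\}$. She observes a state $x$ in a finite set $X$ and a shock $\epsilon\in\mathbb R^{|A|}$ with density $g_\theta(\cdot|x)$. Action $a$ pays $u_\theta(x,a)+\epsilon(a)$ and leads to state $x'$ with probability $f_{\theta_f}(x'|x,a)$, after which a new shock is drawn. The parameter $\theta=(\alpha,\theta_f)$ lies in a compact set $\Theta=\Theta_\alpha\times\Theta_f$.

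For $w\in\mathbb R^{|A|}$, define the surplus
\[
S_\theta(w|x)\equiv E_\theta\Big[\max_{a\in A}\{w(a)+\epsilon(a)\}\,\Big|\,x\Big],
\]
and let $p_\theta(w|x)\in\mathbb R^{|A|}$ list the probabilities with which each action attains the maximum.

\begin{assumption}\label{a:model}
For each $x\in X$:
\begin{enumerate}[(a)]
\item $g_\theta(\cdot|x)$ has full support and finite first moments for all $\theta$.
\item $u_\theta$ and $f_{\theta_f}$ are locally Lipschitz in $\theta$, and $S_\theta(w|x)$ and $p_\theta(w|x)$ are locally Lipschitz in $(\theta,w)$.
\end{enumerate}
\end{assumption}

An agent with values $y$ is free to follow the rule that is optimal for values $w$. Hence
\begin{equation}\label{eq:RP}
S_\theta(y|x)~\ge~S_\theta(w|x)+p_\theta(w|x)\cdot(y-w)\qquad\text{for all }y,w\in\mathbb R^{|A|}.
\end{equation}

Given a continuation value $V\in\mathbb R^{|X|}$, let $v_\theta(x;V)\in\mathbb R^{|A|}$ have coordinates $u_\theta(x,a)+\beta\sum_{x'}f_{\theta_f}(x'|x,a)V(x')$. The value function $V_\theta$ and the CCPs $P_\theta$ are defined by
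\begin{equation}\label{eq:Bellman}
V_\theta(x)=S_\theta\big(v_\theta(x;V_\theta)\,|\,x\big),\qquad P_\theta(x)=p_\theta\big(v_\theta(x;V_\theta)\,|\,x\big).
\end{equation}
The first equation is a fixed point problem for a $\beta$-contraction that is continuous in $\theta$. Thus $V_\theta$ and $P_\theta$ are well defined and continuous in $\theta$. We write $P(x)=\{P(a|x)\}_{a\in A}$, and we identify CCPs $P$ with their free coordinates, indexed by $\tilde A\times X$ with $\tilde A\equiv\{1,\dots,|A|-1\}$.

Let $P$ give positive probability to every action, as $P_\theta$ does by full support. For each $x$, pick $w_x$ with $p_\theta(w_x|x)=P(x)$. This is the Hotz--Miller inversion.\footnote{For completeness, $w_x$ exists (see also \citealp{NT}). The function $y\mapsto S_\theta(y|x)-P(x)\cdot y$ is unchanged by adding a constant to all coordinates of $y$, and it is at least $(\min_aP(a|x))(\max y-\min y)-E_\theta[\norm{\epsilon}\,|\,x]$. It therefore has a minimizer. By Eq.\ \eqref{eq:RP} and the continuity of $p_\theta$, its gradient is $p_\theta(y|x)-P(x)$. Conversely, every admissible $w_x$ is a minimizer by Eq.\ \eqref{eq:RP}, so Eq.\ \eqref{eq:Psi} does not depend on the choice of $w_x$.} The policy function mapping $\Psi_\theta$ first values $P$ and then best responds:
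\begin{equation}\label{eq:Psi}
\begin{aligned}
V(x)&=P(x)\cdot v_\theta(x;V)+\big[S_\theta(w_x|x)-P(x)\cdot w_x\big],\\
\Psi_\theta(P)(x)&\equiv p_\theta\big(v_\theta(x;V)\,|\,x\big).
\end{aligned}
\end{equation}
The first line has a unique solution $V$, again by contraction. The term in brackets is the expected shock of the chosen action, so $\Psi_\theta$ is the mapping in BU, Eqs.\ (2.3)--(2.6). Taking $w_x=v_\theta(x;V_\theta)$ gives $\Psi_\theta(P_\theta)=P_\theta$. How $\Psi_\theta$ is defined when some probability is zero plays no role below.

\begin{lemma}\label{lem:Psi}
Let Assumption \ref{a:model} hold, fix $\theta^*\in\Theta$, and set $P^*=P_{\theta^*}$. There is $L\ge1$ such that, for every $\gamma>0$,
\begin{equation}\label{eq:key}
\norm{\Psi_\theta(P)-P^*}~\le~L\norm{\theta-\theta^*}+\gamma\norm{P-P^*}
\end{equation}
for all $(\theta,P)$ in some neighborhood of $(\theta^*,P^*)$.
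\end{lemma}

\begin{assumption}\label{a:id}
The map $\theta_f\mapsto f_{\theta_f}$ is injective. For each $(\theta_f,P)$, at most one $\alpha$ satisfies $\Psi_{(\alpha,\theta_f)}(P)=P$.
\end{assumption}

\subsection{Local misspecification}

At sample size $n$, the true distribution of $(a,x,x')$ is $\Pi_n^*$. Its CCPs $P_n^*$ and transition probabilities $f_n^*$ need not be generated by any $\theta$.

\begin{assumption}\label{a:local}
For some $\delta>0$, $n^\delta(\Pi_n^*-\Pi^*)$ converges to a finite vector $B_{\Pi^*}$. For some $\theta^*=(\alpha^*,\theta_f^*)\in\Theta$, $(P_n^*,f_n^*)\to(P^*,f^*)=(P_{\theta^*},f_{\theta_f^*})$.
\end{assumption}

BU express the last equality as a zero distance between $(P^*,f^*)$ and the model, which is equivalent by continuity and compactness. The value $\theta^*$ is unique by Assumption \ref{a:id}. We write $r_n\equiv n^{\min\{1/2,\delta\}}$.

\section{General result for two-step $K$-stage estimators}\label{sec:general}

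Given preliminary estimators $(\hat\theta_{f,n},\hat P_n^0)$ and a sample criterion $Q_n$, the algorithm computes, for $k=1,2,\dots$,
\[
\hat\alpha_n^k\in\underset{\alpha\in\Theta_\alpha}{\arg\max}~Q_n(\alpha,\hat\theta_{f,n},\hat P_n^{k-1}),\qquad
\hat\theta_n^k\equiv(\hat\alpha_n^k,\hat\theta_{f,n}),\qquad
\hat P_n^k\equiv\Psi_{\hat\theta_n^k}(\hat P_n^{k-1}).
\]
As in BU, the maximizers are taken to exist and be measurable. Write $z=(\alpha,\theta_f,P)$, $z^*=(\alpha^*,\theta_f^*,P^*)$, and $s_n(z)\equiv\partial Q_n(z)/\partial\alpha$.

\begin{assumption}\label{a:int}
$\alpha^*$ is an interior point of $\Theta_\alpha$.
\end{assumption}

\begin{assumption}\label{a:Q}
There are a convex neighborhood $\mathcal N$ of $z^*$ and a nonrandom function $Q_\infty$, with $s_\infty\equiv\partial Q_\infty/\partial\alpha$, such that:
\begin{enumerate}[(a)]
\item $\sup_{\alpha\in\Theta_\alpha}|Q_n(\alpha,\hat\theta_{f,n},\tilde P_n)-Q_\infty(\alpha,\theta_f^*,P^*)|=o_p(1)$ whenever $\tilde P_n=P^*+o_p(1)$.
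\item $Q_\infty(\cdot,\theta_f^*,P^*)$ is upper semicontinuous, and $\alpha^*$ is its only maximizer.
\item $s_n$ is continuously differentiable on $\mathcal N$ w.p.a.1.
\item $\sup_{z\in\mathcal N}\norm{\partial s_n(z)/\partial z'-\partial s_\infty(z)/\partial z'}=o_p(1)$.
\item $H\equiv\partial s_\infty(z^*)/\partial\alpha'$ is non-singular.
\item $\partial s_\infty(z^*)/\partial P'=\mathbf 0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:rate}
$r_n\big(s_n(z^*),\,\hat\theta_{f,n}-\theta_f^*\big)\dto(\zeta_1,\zeta_2)$ and $r_n(\hat P_n^0-P^*)=O_p(1)$.
\end{assumption}

With $C\equiv\partial s_\infty(z^*)/\partial\theta_f'$, the linear term of the expansion is
\[
\ell_n~\equiv~-H^{-1}\big[s_n(z^*)+C(\hat\theta_{f,n}-\theta_f^*)\big].
\]

\begin{theorem}[\textbf{General result}]\label{thm:main}
Under Assumptions \ref{a:model}--\ref{a:rate},
\[
\sup_{K\ge1}~r_n\norm{\hat\alpha_n^K-\alpha^*-\ell_n}=o_p(1).
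\]
Consequently, for any positive integers $K_n$, whether constant, diverging, or random,
\[
r_n(\hat\alpha_n^{K_n}-\alpha^*)=r_n\ell_n+o_p(1)~\dto~-H^{-1}(\zeta_1+C\zeta_2).
\]
\end{theorem}

The case of constant $K_n$ is BU's Theorem 3.1. The uniform statement also covers the common practice of iterating until a numerical tolerance is met. It does not assert that the iterates converge in a given sample.

\begin{remark}[Comparison of assumptions]\label{rem:compare}
Our assumptions are those of BU, or weaker, once two conditions that their proof uses tacitly are written down. Appendix \ref{app:ex} shows that their theorem is false if either is simply dropped.

First, BU assume that $u$, $f$, and $g$ are twice differentiable, and they treat the integrals against $g$ that make up $\Psi$ as differentiable too. Assumption \ref{a:model}(b) keeps only the Lipschitz part of this convention. Moreover, the proof of Theorem \ref{thm:main} uses the model only through Eq.\ \eqref{eq:key}. That inequality is also immediate from the premise of BU's proof that $\Psi$ is differentiable at $(\theta^*,P^*)$ with zero Jacobian in $P$. So no model to which their argument applies is lost.

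Second, upper semicontinuity is not listed in BU's Assumption 5, but it is a hypothesis of the consistency result that they invoke (BU, Theorem A.1).
\end{remark}

\section{Applications of the general result}\label{sec:app}

Let $\hat\Pi_n$ be the empirical distribution of $(a,x,x')$, with state frequencies $\hat m_n$ and CCPs $\hat P_n$. Let $m^*$ be the distribution of $x$ under $\Pi^*$. As in BU, whose formulas divide by it, $m^*(x)>0$ for all $x$.

\begin{assumption}\label{a:iid}
The sample consists of $n$ independent draws from $\Pi_n^*$.
\end{assumption}

\begin{assumption}\label{a:G}
$(\hat\theta_{f,n},\hat P_n^0)=G(\hat\Pi_n)$, where $G=(G_1,G_2)$ is differentiable at $\Pi^*$ and $G(\Pi^*)=(\theta_f^*,P^*)$.
\end{assumption}

\begin{assumption}\label{a:smooth}
$\Psi$ is twice continuously differentiable in $(\theta,P)$, and $\partial\Psi_{\theta^*}(P^*)/\partial\alpha'$ has full column rank.
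\end{assumption}

The limits involve the following objects. Let $J(a,x)\equiv\sum_{x'}\Pi(a,x,x')$, and let $\Delta$ be the Jacobian of $\Pi\mapsto(J,G_1(\Pi))$ at $\Pi^*$. Let $\Sigma$ be the Jacobian, at the corresponding point, of the map from $J$ to its CCPs. It is block diagonal, and block $x$ has entries $(1[a=b]-P^*(a|x))/m^*(x)$ for $(a,b)\in\tilde A\times A$. With $D\equiv\partial P_{\theta^*}/\partial\alpha'$ and $D_f\equiv\partial P_{\theta^*}/\partial\theta_f'$, which exist by Lemma \ref{lem:der}, set
\begin{align*}
\Upsilon(W)&\equiv(D'WD)^{-1}D'W\,[\,\Sigma,~-D_f\,],\\
Z&\sim N\big(B_{\Pi^*}1[\delta\le1/2],~(\operatorname{diag}(\Pi^*)-\Pi^*\Pi^{*\prime})1[\delta\ge1/2]\big).
\end{align*}

\subsection{$K$-ML estimators}

The $K$-ML estimator uses $Q_n(z)=n^{-1}\sum_{i=1}^n\ln\Psi_\theta(P)(a_i|x_i)$. Let $\Phi(m,P)$ be the block diagonal matrix whose block $x$ has entries
\[
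m(x)\left(\frac{1[a=b]}{P(a|x)}+\frac{1}{P(|A|\,|\,x)}\right),\qquad a,b\in\tilde A.
\]

\begin{theorem}[\textbf{$K$-ML}]\label{thm:ML}
Under Assumptions \ref{a:model}--\ref{a:int} and \ref{a:iid}--\ref{a:smooth}, the $K$-ML estimators satisfy, for any $K_n$,
\begin{equation}\label{eq:app}
\sup_{K,\tilde K\ge1}r_n\norm{\hat\alpha_n^K-\hat\alpha_n^{\tilde K}}=o_p(1)
\qquad\text{and}\qquad
r_n(\hat\alpha_n^{K_n}-\alpha^*)\dto\Upsilon(W)\Delta Z,
\end{equation}
with $W=\Phi(m^*,P^*)$.
\end{theorem}

\subsection{$K$-MD estimators}

The $K$-MD estimator uses $Q_n(z)=-\frac12[\hat P_n-\Psi_\theta(P)]'\hat W_n[\hat P_n-\Psi_\theta(P)]$. The factor $\frac12$ is immaterial, and $\hat W_n$ may be taken to be symmetric.

\begin{assumption}\label{a:W}
$\hat W_n=W^*+o_p(1)$ for a symmetric positive definite matrix $W^*$.
\end{assumption}

\begin{theorem}[\textbf{$K$-MD}]\label{thm:MD}
Under Assumptions \ref{a:model}--\ref{a:int} and \ref{a:iid}--\ref{a:W}, the $K$-MD estimators satisfy Eq.\ \eqref{eq:app} with $W=W^*$.
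\end{theorem}

For a fixed number of iterations, these are BU's Theorems 4.1 and 4.2.

\section{Conclusion}\label{sec:concl}

The invariance theorem of BU rests on two facts. Policy updates with accurate parameters keep the CCPs accurate, and accurate CCPs have no first-order effect on the next parameter estimate. The first is a consequence of revealed preference and the second of one first order condition. Joining them at the first stage where the expansion could fail proves the theorem for all numbers of iterations at once.

\appendix
\section{Appendix}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\eta>0$ and let $e^k\equiv\hat\alpha_n^k-\alpha^*-\ell_n$. Let $\kappa$ be the first $k\ge1$ with $\norm{e^k}>\eta/r_n$, and let $\kappa=1$ if there is none. The events $\{\sup_k\norm{e^k}>\eta/r_n\}$ and $\{\norm{e^\kappa}>\eta/r_n\}$ coincide, so it suffices to show that $e^\kappa=o_p(1/r_n)$.

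\underline{Part 1: the input of stage $\kappa$.} By Assumption \ref{a:rate},
\[
t_n\equiv\norm{\hat P_n^0-P^*}+2L\big(\eta/r_n+\norm{\ell_n}+\norm{\hat\theta_{f,n}-\theta_f^*}\big)=O_p(1/r_n).
\]
For $1\le k<\kappa$, the definition of $\kappa$ gives $L\norm{\hat\theta_n^k-\theta^*}\le t_n/2$. W.p.a.1, $t_n$ is so small that Eq.\ \eqref{eq:key} holds with $\gamma=1/2$ whenever $\norm{\theta-\theta^*}\le t_n$ and $\norm{P-P^*}\le t_n$. On that event, every $\Psi_{\hat\theta_n^k}$ with $k<\kappa$ maps the ball $\{\norm{P-P^*}\le t_n\}$ into itself. The ball contains $\hat P_n^0$, so it contains $\hat P_n^{\kappa-1}$. Thus $\hat P_n^{\kappa-1}-P^*=O_p(1/r_n)$.

\underline{Part 2: the output of stage $\kappa$.} Since $\hat\alpha_n^\kappa$ is a maximizer, the loss $Q_\infty(z^*)-Q_\infty(\hat\alpha_n^\kappa,\theta_f^*,P^*)$ is at most twice the supremum in Assumption \ref{a:Q}(a) with $\tilde P_n=\hat P_n^{\kappa-1}$. It is therefore $o_p(1)$. By Assumption \ref{a:Q}(b) and compactness, the loss is bounded away from zero outside any neighborhood of $\alpha^*$. Hence $\hat z\equiv(\hat\alpha_n^\kappa,\hat\theta_{f,n},\hat P_n^{\kappa-1})=z^*+o_p(1)$, and Assumption \ref{a:int} gives $s_n(\hat z)=0$ w.p.a.1.

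By Assumption \ref{a:Q}(c)--(d), $\partial s_\infty/\partial z'$ is a uniform limit of continuous functions on $\mathcal N$, so it is continuous. Assumption \ref{a:Q}(d) and (f) then give $\partial s_n/\partial z'=[H,C,\mathbf 0]+o_p(1)$ uniformly on the segment from $z^*$ to $\hat z$. Integrating along this segment, w.p.a.1,
\begin{align*}
0=s_n(\hat z)&=s_n(z^*)+H(\hat\alpha_n^\kappa-\alpha^*)+C(\hat\theta_{f,n}-\theta_f^*)+o_p(1)\norm{\hat z-z^*}\\
&=He^\kappa+o_p(1)\norm{\hat z-z^*}.
\end{align*}
Part 1 gives $\norm{\hat z-z^*}\le\norm{e^\kappa}+O_p(1/r_n)$. As $H$ is non-singular, $(1-o_p(1))\norm{e^\kappa}\le o_p(1/r_n)$, as required. The limit distribution follows from Assumption \ref{a:rate} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ML} and \ref{thm:MD}]
We verify Assumptions \ref{a:Q} and \ref{a:rate} for both criteria together.

\underline{Part 1: the data.} Write
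\[
r_n(\hat\Pi_n-\Pi^*)=\frac{r_n}{\sqrt n}\,\sqrt n(\hat\Pi_n-\Pi_n^*)+\frac{r_n}{n^\delta}\,n^\delta(\Pi_n^*-\Pi^*).
\]
The Lindeberg--Feller theorem for bounded summands and Assumption \ref{a:local} show that this converges in distribution to $Z$. Partition $\Delta Z=(Z_J,Z_f)$. By the delta method,
\begin{equation}\label{eq:delta}
r_n(\hat P_n-P^*,\,\hat\theta_{f,n}-\theta_f^*)\dto(\Sigma Z_J,Z_f),\qquad r_n(\hat P_n^0-P^*)=O_p(1).
\end{equation}

\underline{Part 2: the criterion.} The pseudo-likelihood equals $\sum_{x,a}\hat m_n(x)\hat P_n(a|x)\ln\Psi_\theta(P)(a|x)$. Each criterion is thus a fixed function of $z$ and of $(\hat m_n,\hat P_n)$ or $(\hat W_n,\hat P_n)$. Define $Q_\infty$ by replacing these statistics with their limits. Since $\Psi$ is positive by full support, Assumption \ref{a:smooth} makes this function and its first two derivatives in $z$ jointly continuous for $\theta\in\Theta$ and $P$ near $P^*$. Uniform continuity on compact sets gives Assumption \ref{a:Q}(a), (c), and (d). By Jensen's inequality for ML, and by positive definiteness for MD, the continuous function $Q_\infty(\cdot,\theta_f^*,P^*)$ is maximal exactly where $\Psi_{(\alpha,\theta_f^*)}(P^*)=P^*$. Assumption \ref{a:id} then gives (b).

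\underline{Part 3: the score.} Both scores have the form
\begin{equation}\label{eq:score}
s_n(z)=\Big(\frac{\partial\Psi_\theta(P)}{\partial\alpha'}\Big)'\,W_n(z)\,\big[\hat P_n-\Psi_\theta(P)\big].
\end{equation}
For MD, $W_n(z)=\hat W_n$. For ML, $W_n(z)=\Phi(\hat m_n,\Psi_\theta(P))$. To see the latter, fix $x$ and write $q_a=\hat P_n(a|x)$, $\psi_a=\Psi_\theta(P)(a|x)$, and $\dot\psi_a=\partial\psi_a/\partial\alpha$. Both $\dot\psi_a$ and $q_a-\psi_a$ sum to zero over $A$, so
\[
\sum_{a\in A}\dot\psi_a\frac{q_a}{\psi_a}
=\sum_{a\in A}\dot\psi_a\frac{q_a-\psi_a}{\psi_a}
=\sum_{a,b\in\tilde A}\dot\psi_a\Big(\frac{1[a=b]}{\psi_a}+\frac1{\psi_{|A|}}\Big)(q_b-\psi_b).
\]
In both cases $W_n(z^*)=W+o_p(1)$, with $W$ positive definite. Eq.\ \eqref{eq:score} also holds for $s_\infty$, with the statistics replaced by their limits, and its last factor then vanishes at $z^*$. The product rule and Lemma \ref{lem:der} give
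\[
\partial s_\infty(z^*)/\partial z'=-D'W\,[\,D,~D_f,~\mathbf 0\,].
\]
This proves (e) and (f), with $H=-D'WD$ and $C=-D'WD_f$. Eqs.\ \eqref{eq:delta} and \eqref{eq:score} give Assumption \ref{a:rate} with $(\zeta_1,\zeta_2)=(D'W\Sigma Z_J,Z_f)$. Theorem \ref{thm:main} now applies, and $-H^{-1}(\zeta_1+C\zeta_2)=\Upsilon(W)\Delta Z$.
\end{proof}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:Psi}]
All limits and orders are taken as $(\theta,P)\to(\theta^*,P^*)$. Let $V$ and $w_x$ be as in Eq.\ \eqref{eq:Psi}, and set $v_x=v_\theta(x;V)$ and $v_x^*=v_{\theta^*}(x;V_{\theta^*})$. We omit $x$ while it is fixed.

\underline{Part 1: $w\to v^*$.} Add a constant to $w$ so that the smallest coordinate of $w-v^*$ is zero. Suppose that, along some sequence, the largest exceeds $|A|t$ for a fixed $t>0$. Then the ordered coordinates of $w-v^*$ have a gap of at least $t$. Along a subsequence, the set $A_0$ of actions above the gap is a fixed nonempty proper subset of $A$. Let $\iota$ be its indicator vector. Whenever the best action under $v^*+t\iota$ is in $A_0$, so is the best action under $w$. Therefore
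\[
\iota\cdot P=\iota\cdot p_\theta(w)~\ge~\iota\cdot p_\theta(v^*+t\iota)~\to~\iota\cdot p_{\theta^*}(v^*+t\iota)~>~\iota\cdot P^*,
\]
where the last inequality is strict by full support. This contradicts $P\to P^*$.

\underline{Part 2: the bound.} Subtracting Eq.\ \eqref{eq:Bellman} at $\theta^*$ from Eq.\ \eqref{eq:Psi} gives
\[
V(x)-V_{\theta^*}(x)=P\cdot(v-v^*)+R,\qquad R\equiv S_\theta(w)+P\cdot(v^*-w)-S_{\theta^*}(v^*).
\]
Apply Eq.\ \eqref{eq:RP} once with $p_{\theta^*}(v^*)=P^*$ and once with $p_\theta(w)=P$:
\[
S_\theta(w)-S_{\theta^*}(w)-(P-P^*)\cdot(w-v^*)~\le~R~\le~S_\theta(v^*)-S_{\theta^*}(v^*).
\]
By Part 1 and Assumption \ref{a:model}(b), $|R|\le O(\norm{\theta-\theta^*})+o(\norm{P-P^*})$ at every $x$. Next, $d\equiv\max_x\norm{v_x-v_x^*}_\infty$ satisfies
\[
d~\le~\beta\norm{V-V_{\theta^*}}_\infty+O(\norm{\theta-\theta^*})~\le~\beta d+\beta\max_x|R_x|+O(\norm{\theta-\theta^*}).
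\]
Since $\beta<1$, also $d\le O(\norm{\theta-\theta^*})+o(\norm{P-P^*})$. Finally, $\Psi_\theta(P)-P^*=p_\theta(v)-p_{\theta^*}(v^*)$ at every $x$, and $p$ is locally Lipschitz. Eq.\ \eqref{eq:key} follows.
\end{proof}

The next lemma is used only in Section \ref{sec:app}.

\begin{lemma}\label{lem:der}
In the setting of Lemma \ref{lem:Psi}, suppose that $\Psi$ is differentiable at $(\theta^*,P^*)$. Then $\partial\Psi_{\theta^*}(P^*)/\partial P'=\mathbf 0$, and $P_\theta$ is differentiable at $\theta^*$ with derivative $\partial\Psi_{\theta^*}(P^*)/\partial\theta'$.
\end{lemma}

\begin{proof}
For the first claim, set $\theta=\theta^*$ in Eq.\ \eqref{eq:key} and let $\gamma\to0$. For the second, $P_\theta=\Psi_\theta(P_\theta)$ is continuous in $\theta$, so Eq.\ \eqref{eq:key} with $\gamma=1/2$ gives $\norm{P_\theta-P^*}\le2L\norm{\theta-\theta^*}$ near $\theta^*$. With the first claim, this yields
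\[
P_\theta-P^*=\Psi_\theta(P_\theta)-\Psi_{\theta^*}(P^*)=\frac{\partial\Psi_{\theta^*}(P^*)}{\partial\theta'}(\theta-\theta^*)+o(\norm{\theta-\theta^*}).\qedhere
\]
\end{proof}

\subsection{The two tacit conditions}\label{app:ex}

These examples support Remark \ref{rem:compare} and are not used in any proof. In both, the model is correctly specified, $\theta_f$ is absent, $\Theta_\alpha=[-1,1]$, $\alpha^*=0$, $r_n=\sqrt n$, and $\hat P_n^0=P^*$.

\emph{Pointwise smoothness of $g$ is not enough.} Take one state, two actions, and $u=0$. Let $\epsilon(2)$ be standard normal and independent of $\xi=\epsilon(1)-\epsilon(2)$. Let $\xi$ have density $h(\xi)[1+\frac12\tanh(\alpha\sinh3\xi)]$, where $h$ is the logistic density. Then $g$ is positive, smooth in $(\alpha,\epsilon)$, and has finite first moments. Moreover,
\[
\Psi_\alpha(P)=P_\alpha=\frac12+\frac12\int_0^\infty h(\xi)\tanh(\alpha\sinh3\xi)\,d\xi
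\]
is strictly increasing in $\alpha$, so the model is identified. Restricting the integral to $\{\sinh3\xi\ge1/\alpha\}$ gives $P_\alpha-\frac12\ge c\,\alpha^{1/3}$ on $(0,1]$ for some $c>0$. The criterion $Q_n=-[\alpha-n^{-1/2}-(P-\frac12)^2]^2$ satisfies BU's Assumptions 5 and 6. However, the first-stage estimate is $n^{-1/2}$, so the second-stage estimate is at least $c^2n^{-1/3}$ for large $n$. The expansion fails at $K=2$.

\emph{A unique maximizer is not enough.} Let $Q_\infty$ equal $\alpha-1$ on $(\frac12,1)$ and $-\alpha^2$ elsewhere. For $n\ge3$, let $Q_n=Q_\infty+\frac2n1[\alpha=1-\frac1n]$. Every part of Assumptions \ref{a:int}--\ref{a:rate} holds except upper semicontinuity, yet $\hat\alpha_n^K=1-\frac1n$ for all $K$.

\end{document}
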